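# Arbitrary Geometric Effective Sample Size Profiles on Nearly Round Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric effective sample size (gESS) of You and Cho counts the atoms of a weighted measure that remain distinguishable after heat diffusion. It lies between one and the ordinary effective sample size. We show that, on a compact window of scales, no further dimension-free constraint holds, even on nearly round spheres. Every continuous curve between the two bounds is uniformly approximated by the gESS of a metric on $S^m$ whose sectional curvatures agree up to a factor $1+O(m^{-1/10})$. The distances between atoms are exactly those of the round sphere. The diffused measures and the entropy profile are almost unchanged. More generally, the heat Gram matrix can follow any path of completely positive matrices. We also determine how often gESS can rise between two fixed levels under nonnegative Ricci curvature. The maximal number has order $\sqrt m$, and nearly round spheres attain this order.

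## 1 INTRODUCTION

Consider weighted atoms on a compact, connected, boundaryless Riemannian manifold $(\mathcal M,g)$ of dimension $m$,

$$\widehat P_w=\sum_{i=1}^n w_i\delta_{x_i},\qquad w_i>0,\quad \sum_iw_i=1 .$$

Let $k_t$ be the kernel of $H_t=e^{t\Delta}$ with respect to normalized volume $\nu$. You and Cho (2026) summarize $\widehat P_w$ by an entropy profile and a geometric effective sample size:

$$\widehat D_2(t)=\log\sum_{i,j}w_iw_jk_{2t}(x_i,x_j),\qquad 
\mathrm{gESS}_w(t)=\Bigg[\sum_{i,j}\frac{w_iw_j\,k_{2t}(x_i,x_j)}{\sqrt{k_{2t}(x_i,x_i)\,k_{2t}(x_j,x_j)}}\Bigg]^{-1}.$$

They prove that $\widehat D_2$ is nonincreasing and that

$$1\le \mathrm{gESS}_w(t)\le \mathrm{ESS}(w)=1\Big/\sum_iw_i^2. \tag{1}$$

For distinct atoms, gESS starts at the upper bound and ends at the lower bound. They leave its monotonicity on nonhomogeneous manifolds unresolved.

The reading of gESS as a count of merging particles suggests two improvements of (1). The curve should be approximately decreasing when the geometry is mild. It should also be approximately determined by the distances between atoms, as it is in their experiments on $S^2$. Our goal is to find how far such improvements can go. Both fail as badly as (1) permits on arbitrarily small perturbations of a high-dimensional round sphere.

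**Contributions.** There are three results. First, every continuous path of completely positive matrices is approximately a rescaled heat Gram profile of a nearly round sphere. Complete positivity is necessary, so this is a characterization. Second, gESS can be prescribed arbitrarily within (1) while the entropy profile stays close to that of the round sphere. Third, the largest number of gESS rebounds under nonnegative Ricci curvature has order $\sqrt m$. The main tool is a formula for the effect of a small, rapidly oscillating perturbation of the metric on heat overlaps. All proofs are in the appendix.

## 2 RELATED WORK

**Monotonicity of normalized heat kernels.** Peres asked whether $k_t(x,y)/k_t(x,x)$ increases with $t$ on vertex-transitive graphs. Regev and Shinkar (2016) gave a counterexample on a lamplighter graph, where the decrease is found at first order in a small parameter. Monotonicity holds on flat tori (Regev and Stephens-Davidowitz, 2017) and on abelian Cayley graphs (Price, 2016). An argument of Cheeger, recorded by Price, gives Riemannian counterexamples. It makes the ratio exceed one, so it does not apply to the symmetric normalization in gESS. These works decide whether a decrease can occur. We prescribe the whole matrix-valued curve under a curvature constraint and count its oscillations. We know of no earlier result of either kind.

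**Flexibility of metrics and high-dimensional spheres.** Colin de Verdière (1987) prescribes finitely many eigenvalues, without controlling curvature. We encode a density by a warped product with a high-dimensional sphere, a standard device (Lott, 2003). Nowak, Sjögren and Szarek (2019) give sharp spherical heat-kernel bounds in fixed dimension. Doan and O'Dorney (2025) identify the large-dimension limit of spherical heat measures. Overlaps depend on a tail of these measures, so we need a separate estimate for Brownian bridges. Our change of measure is in the spirit of Elworthy and Truman (1981).

**Speed limits.** The speed of a normalized heat flow equals the standard deviation of its energy. This is the imaginary-time form of the Mandelstam–Tamm relation (see Kobayashi, 2025). Our upper bound on rebounds combines it with the inequality of Li and Yau (1986). The matching lower bound is the difficult direction.

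## 3 HEAT GRAM PROFILES ON NEARLY ROUND SPHERES

Fix $n\ge2$ and $0<t_0<T<\infty$. For large $m$, let $g_0$ be the round metric on the sphere

$$S^m\subset\mathbb R^{n+1}\times\mathbb R^{m-n}\quad\text{of radius}\quad R=\sqrt{2(m-n)} .$$

Its first eigenvalue $m/R^2$ tends to $1/2$. The window $[t_0,T]$ is therefore comparable to the relaxation time. Dividing lengths by $R$ and times by $R^2$ transfers all statements to the unit sphere.

Let $\Sigma=S^m\cap(\mathbb R^{n+1}\times\{0\})$. Choose normal coordinates $y\in\mathbb R^n$ about a point of $\Sigma$. The atom $x_i\in\Sigma$ is the point with coordinates $e_i$, the $i$th standard basis vector. A superscript $g$ or $0$ indicates the metric $g$ or $g_0$. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry.

**Definition 1 (Gram profile).** For a metric $g$ on $S^m$, set

$$\Gamma^g_{ij}(t)=\frac{k^g_{2t}(x_i,x_j)}{k^0_{2t}(x_1,x_1)} .$$

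The denominator is a scalar that does not depend on $g$.

A matrix is *completely positive* if it is a finite sum of matrices $uu^\top$ with $u\in[0,\infty)^n$. These matrices form a closed convex cone (Berman and Shaked-Monderer, 2003). Every $\Gamma^g(t)$ belongs to it, because $k_{2t}(x_i,x_j)=\int k_t(x_i,\cdot)k_t(x_j,\cdot)\,d\nu$. Let $\mathcal K_B$ be the set of completely positive matrices with entries at most $B$.

**Theorem 2 (Every Gram profile occurs).** Let $B,\varepsilon>0$. There are $\delta,C,m_0>0$, depending only on $n,t_0,T,B,\varepsilon$, with the following property. Let $m\ge m_0$, and let $G:[t_0,T]\to\mathcal K_B$ have Lipschitz constant at most $\delta\sqrt m$. Then some smooth metric $g$ on $S^m$ satisfies

$$\sup_{t\in[t_0,T]}\|\Gamma^g(t)-G(t)\|_\infty\le\varepsilon$$

and has the following three properties.

1. Every sectional curvature $K$ of $g$ satisfies $|R^2K-1|\le Cm^{-1/10}$.
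2. We have $e^{-C/m}g_0\le g\le e^{C/m}g_0$, and $d_g(x_i,x_j)=d_{g_0}(x_i,x_j)$ for all $i,j$.
3. For all $i$ and all $t\le T$, $\|H^g_t\delta_{x_i}-H^0_t\delta_{x_i}\|_{\rm TV}\le Cm^{-1/5}$.

Every continuous path in $\mathcal K_B$ is a uniform limit of Lipschitz paths in $\mathcal K_B$. Thus the uniform limits of Gram profiles of nearly round spheres are exactly the continuous completely positive paths.

## 4 GEOMETRIC EFFECTIVE SAMPLE SIZE

We first record the unperturbed behavior. Define the increasing functions $z=z(t)\in(0,1)$ and $\kappa=\kappa(t)$ by

$$t=2z\operatorname{artanh}z,\qquad \kappa=\frac{2z^2}{1-z^2}. \tag{2}$$

Write $\sigma=\sum_iw_i^2$.

**Proposition 3 (Merging on the round sphere).** As $m\to\infty$, uniformly on $[t_0,T]$, we have $\Gamma^0_{ij}(t)\to e^{-1/(4\kappa(t))}$ for $i\ne j$. Consequently,

$$\mathrm{gESS}^0_w(t)\to F_0(t):=\big[\sigma+(1-\sigma)e^{-1/(4\kappa(t))}\big]^{-1}.$$

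This is the two-atom merging law of You and Cho at squared distance $2$, with $\kappa(t)$ in place of $t$. The limit $F_0$ is strictly decreasing. The next result replaces it by any curve allowed by (1).

**Corollary 4 (Every gESS profile occurs).** Fix $w$ and $\varepsilon>0$. There are $\delta,C,m_0>0$ with the following property. Let $m\ge m_0$, and let $F:[t_0,T]\to[1,\mathrm{ESS}(w)]$ have Lipschitz constant at most $\delta\sqrt m$. Then some metric $g$ with properties 1–3 of Theorem 2 satisfies

$$\sup_{t\in[t_0,T]}|\mathrm{gESS}^g_w(t)-F(t)|\le\varepsilon,\qquad 
\sup_{t\in[t_0,T]}|\widehat D^{\,g}_2(t)-\widehat D^{\,0}_2(t)|\le\varepsilon .$$

For example, the gESS of 300 equally weighted atoms can fall below $1.01$, return above $299$, and do so as often as desired. Any diversity index built from pairwise geodesic distances is identical for $g$ and $g_0$. This includes the Gaussian baseline of You and Cho.

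## 5 THE NUMBER OF REBOUNDS

Fix levels $1<F_1<F_2<\mathrm{ESS}(w)$. The *number of rebounds* is the largest $r$ for which there are times $t_1<t_1'<\dots<t_r<t_r'$ in $[t_0,T]$ with

$$\mathrm{gESS}_w(t_l)\le F_1,\qquad \mathrm{gESS}_w(t_l')\ge F_2\qquad(1\le l\le r).$$

**Theorem 5 (Sharp order of the number of rebounds).** Let $\ell=\log(T/t_0)$.

1. On every compact, connected, boundaryless $m$-manifold with $\mathrm{Ric}\ge0$, and for all atoms,
$$\int_{t_0}^T\Big|\frac{d}{dt}\,\mathrm{gESS}_w(t)^{-1/2}\Big|\,dt\le\sqrt{\frac{m\,\ell(1+\ell)}8}.$$
Hence there are at most $(F_1^{-1/2}-F_2^{-1/2})^{-1}\sqrt{m\ell(1+\ell)/8}$ rebounds.
2. There is $c>0$ such that, for every large $m$, some metric on $S^m$ with properties 1–3 of Theorem 2 has at least $c\sqrt m$ rebounds.

Strengthening nonnegative Ricci curvature to nearly constant positive sectional curvature does not improve the order. Part 1 also shows that the order $\sqrt m$ of the Lipschitz constants in Theorem 2 and Corollary 4 cannot be increased.

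## 6 CONSTRUCTION AND ASYMPTOTIC INTERPRETATION

### 6.1 The perturbed metric

Put

$$N=m-n-1,\qquad \alpha=\frac{m-n}2=\frac{R^2}4,\qquad \beta=\frac{n+1}2,\qquad L=\alpha^{1/10}.$$

For $x=(x',x'')\in S^m$, let $\rho=\|x''\|^2/R^2$. When $\rho<1$, let $Y=Rx'/\|x'\|\in\Sigma$, with coordinates $y$. The group $O(N+1)$ acts on $x''$ and fixes the atoms. The word *invariant* refers to this action. The quotient is a round hemisphere $\mathcal B$ with boundary $\Sigma$, and

$$g_0=g_{\mathcal B}+R^2\rho\,g_{S^N},\qquad g_{\mathcal B}=\frac{\alpha\,d\rho^2}{\rho(1-\rho)}+(1-\rho)g_\Sigma .$$

On invariant functions,

$$\Delta_0=\mathcal L+\frac{\Delta_\Sigma}{1-\rho},\qquad 
\mathcal L=\frac{\rho(1-\rho)}{\alpha}\,\partial_\rho^2+\Big(1-\rho-\frac{\beta\rho}\alpha\Big)\partial_\rho . \tag{3}$$

Fix $\psi_0\in C_c^\infty(0,1)$, a compact set $\Omega\subset(0,1)\times\mathbb R^n$, and $C_0>0$, all independent of $m$. A smooth amplitude $A(\rho,y)$ is *admissible* if it is supported in $\Omega$ and

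$$|\partial_\rho^j\partial_y^lA|\le C_0\,\alpha^{j/2}\qquad(j+|l|\le2).$$

Given such an amplitude, set

$$a=\frac{A}{2\sqrt{\pi\rho(1-\rho)}},\qquad\Theta=L^6\rho+Ly_1,\qquad \psi_1=-L^{-3}a\sin\Theta,\qquad \psi=\psi_0(\rho)+\psi_1,$$

and define

$$g=g_{\mathcal B}+R^2\rho\,e^{4\psi/N}g_{S^N}. \tag{4}$$

This metric is smooth because $\psi$ vanishes near $\rho=0$ and $\rho=1$. On the support of $\psi$, the unit vector in the $\rho$ direction is of order $L^{-5}\partial_\rho$. Therefore, for derivatives of order at most two on $\mathcal B$,

$$|\partial_\rho^j\partial_y^l\psi_1|\le CL^{6j+|l|-3},\qquad |\nabla^j\psi_1|\le CL^{j-3},\qquad|\nabla^j\psi_0|\le CL^{-5j}. \tag{5}$$

The warped form of (4) also gives

$$d\mathrm{vol}_g=e^{2\psi}d\mathrm{vol}_0,\qquad \Delta_g=\Delta_0+2\nabla\psi\cdot\nabla\quad\text{on invariant functions}. \tag{6}$$

### 6.2 The turning-point formula

For fixed $t$ and $0\le s<2t$, define

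$$\theta(s)=\tanh\frac{t-s}{2z},\qquad \bar\rho(s)=\frac{z^2-\theta(s)^2}{1-\theta(s)^2}.$$

The curve $\bar\rho$ starts at zero, turns at $\bar\rho(t)=z^2$, and returns to zero. Let

$$b(t)=2\int_0^t(1-\bar\rho)\,\psi_0'(\bar\rho)\,ds,\qquad \varphi_t(y)=(2\pi\kappa)^{-n/2}e^{-(1+\|y\|^2)/(2\kappa)}.$$

Write $I_0(u)=(2\pi)^{-1}\int_0^{2\pi}e^{u\cos\vartheta}d\vartheta$ for the modified Bessel function.

**Proposition 6 (Turning-point formula).** For the metric (4),

$$\Big|\Gamma^g_{ij}(t)-e^{-b(t)}\int_{\mathbb R^n}\varphi_t(y)\,e^{(y_i+y_j)/(2\kappa)}\,I_0\big(A(z^2,y)\big)\,dy\Big|\le C\alpha^{-1/2}\|\partial_\rho A\|_\infty+o(1).$$

The constant $C$ and the term $o(1)$, as $m\to\infty$, are uniform over $t\in[t_0,T]$ and admissible $A$.

The formula has a pathwise interpretation. An overlap at scale $t$ is carried by Brownian bridges of duration $2t$, whose radial coordinate stays near $\bar\rho$. While a bridge moves radially, the oscillations of $\psi_1$ cancel. At the turning point they accumulate to a contribution of order one. Different scales turn at different radii $z(t)^2$, so they can be controlled separately. Unconditioned Brownian motion does not turn, and it barely notices the perturbation.

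## 7 DISCUSSION

On a compact window of scales, the bounds (1) describe all limiting gESS profiles of nearly round spheres. Any approximate monotonicity theorem based on curvature must therefore depend on dimension. The same holds for any nontrivial comparison of gESS with distance-based diversity. These conclusions are compatible with the results of You and Cho, whose constants depend on the manifold.

Our examples keep the number of atoms fixed and let the dimension grow. We have not estimated $m_0$, and we make no claim about the dimensions used in practice. The exponent $1/10$ is not optimized. It would be interesting to find the rate of curvature pinching at which gESS becomes stable.

## A PROOFS

Sections A.1 and A.2 use Proposition 6, which is proved independently in Section A.4. Constants $C$ may change between lines. They never depend on $m$, on $t\in[t_0,T]$, or on the admissible amplitude.

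### A.1 Proof of Theorem 2

**Properties 1–3.** We verify them for every metric (4). Put $f_0=R\sqrt\rho$, $\phi=2\psi/N$, and $f=f_0e^\phi$. The curvature operator of $g_{\mathcal B}+f^2g_{S^N}$ has three kinds of eigenvalues: $R^{-2}$, the eigenvalues of $-\nabla^2f/f$, and $(1-|\nabla f|^2)/f^2$. All equal $R^{-2}$ when $\phi=0$. In general,

$$-\frac{\nabla^2f}{f}=R^{-2}g_{\mathcal B}-\nabla^2\phi-d\phi\otimes d\phi-d\phi\otimes d\log f_0-d\log f_0\otimes d\phi,$$

$$\frac{1-|\nabla f|^2}{f^2}=R^{-2}+\frac{e^{-2\phi}-1}{f_0^2}-2\nabla\phi\cdot\nabla\log f_0-|\nabla\phi|^2 .$$

On the support of $\psi$, we have $f_0\asymp R$ and $|\nabla f_0|\le1$. By (5), all error terms are $O(L^{-1}/N)=O(L^{-1}R^{-2})$. Sectional curvatures lie between the extreme eigenvalues, which proves property 1.

The metric comparison in property 2 holds because $\psi$ is bounded. The quotient map to $\mathcal B$ is 1-Lipschitz for both metrics. The shortest path between two atoms in $\mathcal B$ lies in $\Sigma$, where $g=g_0$. Hence the distances agree.

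By (6), $H_t^g\delta_{x_i}$ is the law at time $t$ of the diffusion with generator $\Delta_0+2\nabla\psi\cdot\nabla$. Indeed, both laws are invariant, and they agree on invariant functions. Girsanov's theorem bounds its relative entropy with respect to $H_t^0\delta_{x_i}$ by $t\|\nabla\psi\|_\infty^2\le CL^{-4}$. Pinsker's inequality gives property 3.

**Choice of $\psi_0$.** Take $\psi_0$ nondecreasing on $[0,z(T)^2]$, with $\exp\{-2\psi_0(z(t_0)^2)\}\le\varepsilon$. On $[0,t]$ we have $\dot{\bar\rho}=(1-\bar\rho)\theta/z\le1-\bar\rho$. Thus $b(t)\ge2\psi_0(z^2)$, and $e^{-b(t)}\le\varepsilon$ on $[t_0,T]$. We also use the Gaussian integral

$$\int\varphi_t(y)\,e^{(y_i+y_j)/(2\kappa)}dy=e^{-\|e_i-e_j\|^2/(8\kappa)}\le1. \tag{7}$$

**Choice of the amplitude.** Each matrix in the compact set $\mathcal K_B$ is a limit of finite sums of matrices $uu^\top$ with strictly positive $u$. A finite cover and a partition of unity give vectors $u^{(1)},\dots,u^{(p)}\in(0,\infty)^n$ and continuous functions $\omega_l:\mathcal K_B\to[0,1]$ such that

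$$\Big\|\sum_l\omega_l(Q)\,u^{(l)}u^{(l)\top}-Q\Big\|_\infty\le\varepsilon\qquad(Q\in\mathcal K_B).$$

Let $\chi$ be a continuous probability density supported in a small ball about $0\in\mathbb R^n$. With logarithms taken coordinatewise, put

$$\Phi(t,Q,y)=\frac{e^{b(t)}}{\varphi_t(y)}\sum_l\omega_l(Q)\,\chi\big(y-2\kappa\log u^{(l)}\big)\ge0 .$$

Then

$$e^{-b(t)}\int\varphi_t\,e^{(y_i+y_j)/(2\kappa)}\,\Phi\,dy=\sum_l\omega_l(Q)\,u^{(l)}_iu^{(l)}_j\int\chi(y)\,e^{(y_i+y_j)/(2\kappa)}dy .$$

For a sufficiently small ball, this is uniformly within $2\varepsilon$ of $Q_{ij}$. By (7), replacing $\Phi$ by $1+\Phi$ costs at most $\varepsilon$.

The map $I_0:[0,\infty)\to[1,\infty)$ is a homeomorphism. So $I_0^{-1}(1+\Phi)$ is continuous and compactly supported on $[t_0,T]\times\mathcal K_B\times\mathbb R^n$. Regard it as a function of $\rho=z(t)^2$, extend it continuously, and smooth it. This gives a smooth compactly supported function $\mathcal A$ on $(0,1)\times\mathbb R^{n\times n}\times\mathbb R^n$ with

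$$\Big|e^{-b(t)}\int\varphi_t\,e^{(y_i+y_j)/(2\kappa)}I_0\big(\mathcal A(z^2,Q,y)\big)dy-Q_{ij}\Big|\le4\varepsilon \tag{8}$$

for all $t\in[t_0,T]$ and $Q\in\mathcal K_B$. None of these choices depends on $m$ or $G$.

Now let $G$ be $\delta\sqrt m$-Lipschitz, with $\delta\le1$. Extend it by constants and mollify at scale $m^{-1/2}$. By convexity, the result $\widetilde G$ takes values in $\mathcal K_B$. It satisfies

$$\|\widetilde G-G\|_\infty\le\delta,\qquad\|\widetilde G'\|_\infty\le\delta\sqrt m,\qquad\|\widetilde G''\|_\infty\le Cm .$$

Set

$$A(\rho,y)=\mathcal A\big(\rho,\ \widetilde G(2\sqrt\rho\operatorname{artanh}\sqrt\rho),\ y\big).$$

This amplitude is admissible, with $\Omega$ and $C_0$ independent of $m$, $\delta$, and $G$. Moreover, $\|\partial_\rho A\|_\infty\le C(1+\delta\sqrt m)$. By (2), $A(z^2,y)=\mathcal A(z^2,\widetilde G(t),y)$. Proposition 6 and (8) give

$$\sup_t\|\Gamma^g(t)-G(t)\|_\infty\le4\varepsilon+C\delta+o(1).$$

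Choose $\delta$ small and then $m_0$ large, so that the right side is at most $6\varepsilon$. Starting with $\varepsilon/6$ completes the proof. ∎

### A.2 Proof of Proposition 3 and Corollary 4

Proposition 3 follows from Proposition 6 with $\psi=0$ and from (7).

For the corollary, put $r(t)=(F(t)^{-1}-\sigma)/(1-\sigma)\in[0,1]$ and

$$G(t)=\frac{F(t)}{F_0(t)}\big[(1-r(t))I+r(t)\mathbf 1\mathbf 1^\top\big].$$

This matrix is completely positive. Its diagonal is constant and lies in $[1/n,n]$. The Lipschitz constant of $G$ is at most $C(1+\delta\sqrt m)$, so Theorem 2 applies when $\delta$ is small and $m$ is large.

Normalizing $G(t)$ by its diagonal gives the effective sample size $F(t)$. Also, $w^\top G(t)w=1/F_0(t)$, which is the limit of $w^\top\Gamma^0(t)w$. Finally,

$$\widehat D_2^{\,g}-\widehat D_2^{\,0}=\log(w^\top\Gamma^gw)-\log(w^\top\Gamma^0w).$$

The matrices $G(t)$ range over a compact set independent of $F$, and both summaries are continuous near this set. Theorem 2 with a sufficiently small tolerance gives the claim. ∎

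### A.3 Proof of Theorem 5

Let $D_i(t)=\log k_{2t}(x_i,x_i)$ and $u_i(t)=e^{-D_i(t)/2}k_t(x_i,\cdot)$. These are unit vectors in $L^2(\nu)$, and

$$\mathrm{gESS}_w(t)^{-1/2}=\Big\|\sum_iw_iu_i(t)\Big\|_2 .$$

Expand in orthonormal eigenfunctions $\phi_r$ of $-\Delta$, with eigenvalues $\lambda_r$. Both $\|\dot u_i\|_2^2$ and $D_i''/4$ equal the variance of $\lambda_r$ under the probabilities proportional to $e^{-2\lambda_rt}\phi_r(x_i)^2$.

The Li–Yau inequality states that positive solutions of the heat equation satisfy $|\nabla\log u|^2-\partial_t\log u\le m/(2t)$ when $\mathrm{Ric}\ge0$. Applied to $k_t(x_i,\cdot)$, it gives $0\le-D_i'(t)\le m/(2t)$. Hence

$$\int_{t_0}^TtD_i''\,dt=TD_i'(T)-t_0D_i'(t_0)+D_i(t_0)-D_i(T)\le\frac m2(1+\ell).$$

By Cauchy–Schwarz,

$$\int_{t_0}^T\|\dot u_i\|_2\,dt\le\frac12\Big(\ell\cdot\frac m2(1+\ell)\Big)^{1/2}.$$

Averaging with the weights $w_i$ proves part 1.

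For part 2, apply Corollary 4 with $\varepsilon<\min\{F_1-1,\ \mathrm{ESS}(w)-F_2\}$. Take $F$ to be a zigzag between $1$ and $\mathrm{ESS}(w)$ with slopes $\pm\delta\sqrt m$. Each complete ascent gives a rebound, and their number has order $\sqrt m$. ∎

### A.4 Proof of Proposition 6

Let $\mathbb P_i$ be the law of the diffusion $X$ with generator $\Delta_0$, started at $x_i$ and run on $[0,t]$. By (3), $\rho_s=\rho(X_s)$ has generator $\mathcal L$. Its reversible law is $\mu=\mathrm{Beta}(\alpha,\beta)$. Let $q_s$ be its transition density with respect to $\mu$. This density is positive and continuous on $(0,\infty)\times[0,1]^2$, since it is an average of the spherical heat kernel.

The set $\{\rho=1\}$ has codimension $n+1$ and is never hit. Given the radial path, $Y_s$ is Brownian motion on $\Sigma$ at the clock

$$c_s=\int_0^s\frac{du}{1-\rho_u}.$$

All estimates below, including those in probability, are uniform in $t$ and $A$.

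**Step 1: an explicit process that dominates the radial bridge.** For $0\le s<2t$, put

$$\gamma=\frac{1-\theta^2}{2z(z+\theta)},\qquad v=1-2\gamma\bar\rho=\frac\theta z,\qquad \eta=\gamma(1-\bar\rho).$$

We have $\theta(0)=z$ and $\dot\theta=-(1-\theta^2)/(2z)$. Differentiation gives

$$\dot{\bar\rho}=(1-\bar\rho)v,\qquad\dot\gamma=\gamma(\gamma+v),\qquad\dot\eta=\eta\gamma . \tag{9}$$

Let $S(s)=\int_0^s\gamma^2\bar\rho(1-\bar\rho)$ and $\xi=(1-\rho)/(1-\bar\rho)$. Define

$$h(s,\rho)=e^{\alpha S-\alpha\gamma(\rho-\bar\rho)},\qquad \underline h(s,\rho)=e^{\alpha S}\,\xi^{\alpha\eta}.$$

Both functions equal one at $(0,0)$. The inequality $\log\xi\le\xi-1$ gives $\underline h\le h$. Since $\eta\ge\eta(0)>0$, the function $\underline h$ is $C^{1,2}$ up to $\rho=1$ when $m$ is large. Using (3) and (9), we obtain

$$\frac{(\partial_s+\mathcal L)h}{h}=-\alpha\gamma^2(\rho-\bar\rho)^2+\beta\gamma\rho\le\frac{\beta^2}{4\alpha}+\beta\le2\beta,$$

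$$\frac{(\partial_s+\mathcal L)\underline h}{\underline h}=\alpha\eta\gamma\Big(\log\xi+\frac1\xi-1\Big)+(\beta-1)\frac{\eta\rho}{1-\rho}\ge0 .$$

The first bound uses $0\le\gamma\bar\rho\le1$.

Let $P_s=e^{s\mathcal L}$. For $t<s<2t$, Itô's formula gives

$$P_s[h(s,\cdot)](0)\ge P_s[\underline h(s,\cdot)](0)\ge1,\qquad P_{s-t}[h(s,\cdot)](\rho)\le e^{2\beta t}h(t,\rho).$$

Keep $m$ fixed and let $s\uparrow2t$. Then $\gamma\to\infty$, so the probability measures proportional to $h(s,\cdot)\mu$ converge to $\delta_0$. Taking the ratio of the two inequalities yields

$$\frac{q_t(0,\rho)}{q_{2t}(0,0)}\le e^{2\beta t}h(t,\rho).$$

Define a probability measure $\mathbb Q_i$ by

$$\frac{d\mathbb Q_i}{d\mathbb P_i}=h(t,\rho_t)\exp\Big\{-\int_0^t\frac{(\partial_s+\mathcal L)h}{h}(s,\rho_s)\,ds\Big\}\ge e^{-2\beta t}h(t,\rho_t).$$

The last two displays give the dimension-free comparison

$$\frac{q_t(0,\rho_t)}{q_{2t}(0,0)}\,\mathbb P_i\le e^{4\beta T}\,\mathbb Q_i . \tag{10}$$

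Under $\mathbb Q_i$, the generator on invariant functions is $\Delta_0-2\gamma\rho(1-\rho)\partial_\rho$. The conditional law of $Y$ given the radial path is unchanged. In particular,

$$d\rho_s=\Big[(1-\rho_s)(1-2\gamma\rho_s)-\frac{\beta\rho_s}{\alpha}\Big]ds+dM_s,\qquad d\langle M\rangle_s\le\frac{ds}{2\alpha}. \tag{11}$$

The function $\gamma$ is bounded on $[0,t]$. Put $\Xi=\sup_{s\le t}|\rho_s-\bar\rho(s)|$. Gronwall's inequality, applied to (9) and (11), gives $\Xi\le C(\alpha^{-1}+\sup|M|)$. The exponential martingale inequality then gives

$$\mathbb E_{\mathbb Q_i}\exp(\sqrt\alpha\,\Xi)\le C. \tag{12}$$

Consequently, under $\mathbb Q_i$,

$$c_t=\int_0^t\frac{1-\theta^2}{1-z^2}\,ds+o_p(1)=\kappa+o_p(1). \tag{13}$$

**Step 2: the potential along a path.** Let $W=\Delta_0\psi+|\nabla\psi|^2$ and $J=-\int_0^tW(X_s)\,ds$. We claim that, under $\mathbb Q_i$,

$$\mathbb E\,e^{4|J|}\le C,\qquad J=-\frac{b(t)}2+\frac12A(X_t)\cos\Big(\Theta(X_t)-\frac\pi4\Big)+o_p(1). \tag{14}$$

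Put $V=(1-\rho)\partial_\rho\psi_1$. By (3) and (5),

$$|V|\le CL^3,\qquad\Delta_0\psi_1=V+O(L^{-1}),\qquad W=(1-\rho)\psi_0'+V+O(L^{-1}).$$

The integral of $(1-\rho_s)\psi_0'(\rho_s)$ is bounded. By (12), it equals $b(t)/2+o_p(1)$. It remains to treat $V$. Fix $\Lambda\ge1$ and split the integral at $t_\Lambda=t-\Lambda L^{-3}$.

*Before the turning point.* Itô's formula gives

$$d\psi_1(X_s)=\big[(1-2\gamma\rho_s)V+O(L^{-1})\big]ds+dM'_s,\qquad d\langle M'\rangle_s\le CL^{-4}ds .$$

Therefore

$$v(s)\,V\,ds=d\psi_1(X_s)-dM'_s+O(L^{-1}+L^3\Xi)\,ds .$$

The deterministic function $v$ is decreasing and comparable to $t-s$. Divide by $v$, and integrate the term $d\psi_1/v$ by parts. Since $|\psi_1|\le CL^{-3}$ and $1/v(t_\Lambda)\le CL^3/\Lambda$,

$$\Big|\int_0^{t_\Lambda}V\,ds\Big|\le\frac C\Lambda+\Big|\int_0^{t_\Lambda}\frac{dM'}v\Big|+C\big(L^{-1}+L^{-2}\sqrt\alpha\,\Xi\big)\log L. \tag{15}$$

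The stochastic integral has quadratic variation at most $CL^{-1}$. Together with (12), this shows that the last two terms are $o_p(1)$. For large $m$, they also have bounded exponential moments of any fixed order. When $\Lambda=1$, the integral of $V$ over $[t_\Lambda,t]$ is bounded. This proves the first part of (14).

*Near the turning point.* Write $s=t-uL^{-3}$, with $0\le u\le\Lambda$. By (9), $\dot{\bar\rho}(t)=0$ and $\ddot{\bar\rho}(t)=-2\lambda$, where

$$\lambda=\frac{1-z^2}{4z^2}.$$

By (11) and (12), the oscillation of $\rho_s-\bar\rho(s)$ on $[t_\Lambda,t]$ is $O_p(L^{-8}+L^{-13/2})$. The two terms come from the drift and the martingale. Hence, uniformly in $u$,

$$L^6(\rho_s-\rho_t)=-\lambda u^2+o_p(1).$$

On the same interval, $Y$ moves by $O_p(L^{-3/2})$. The phase $Ly_1$ therefore changes by $o_p(1)$ whenever the path is near the support of $a$. Admissibility gives $|\partial_\rho a|\le CL^5$ and $|\partial_ya|\le C$, so $a(X_s)=a(X_t)+o_p(1)$. It also gives

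$$-L^{-3}V=(1-\rho)\,a\cos\Theta+O(L^{-1}).$$

Thus

$$-\int_{t_\Lambda}^tV\,ds=(1-z^2)\,a(X_t)\int_0^\Lambda\cos\big(\Theta(X_t)-\lambda u^2\big)\,du+o_p(1).$$

By Fresnel's formula, the last integral equals

$$z\sqrt{\frac{\pi}{1-z^2}}\,\cos\Big(\Theta(X_t)-\frac\pi4\Big)+O(1/\Lambda).$$

Since $\rho_t=z^2+o_p(1)$, the resulting coefficient of the cosine is

$$z\sqrt{\pi(1-z^2)}\;a(X_t)=\tfrac12A(X_t)+o_p(1).$$

Combine this with (15), let $m\to\infty$, and then let $\Lambda\to\infty$. This proves (14).

**Step 3: joining two paths.** By (6), $\Delta_g=e^{-\psi}(\Delta_0-W)e^\psi$ on invariant functions. Heat kernels based at an atom are invariant, and $\psi$ vanishes at the atoms. So the kernel of $e^{2t\Delta_g}$ with respect to $\mathrm{vol}_g$ equals that of $e^{2t(\Delta_0-W)}$ with respect to $\mathrm{vol}_0$ at $(x_i,x_j)$.

Let $\mathbb P_{i,x}$ be $\mathbb P_i$ conditioned on $X_t=x$. Put $Z=\mathrm{vol}(\Sigma)\,q_{2t}(0,0)$. Define a finite measure on pairs of paths with a common endpoint by

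$$\mathbb M_{ij}=\frac1Z\int\mathbb P_{i,x}\otimes\mathbb P_{j,x}\;k^0_t(x_i,x)\,k^0_t(x_j,x)\,d\nu_0(x).$$

Let $J$ and $J'$ be the functional of Step 2 on the two paths. The semigroup property and the Feynman–Kac formula give

$$\frac{k^g_{2t}(x_i,x_j)}Z=\frac{\mathrm{vol}_g(S^m)}{\mathrm{vol}_0(S^m)}\int e^{J+J'}d\mathbb M_{ij}. \tag{16}$$

The volume ratio tends to one. Indeed, $\psi$ is bounded and vanishes on a fixed neighborhood of $\rho=1$, where $\mu$ concentrates.

Let $p^\Sigma_c$ be the heat kernel of $\Sigma$ with respect to Riemannian volume. It is uniformly bounded for $c\ge t_0$. The conditional description of $Y$ gives, almost everywhere,

$$k^0_t(x_j,x)=\mathrm{vol}(\Sigma)\,q_t(0,\rho(x))\;\mathbb E_{\mathbb P_j}\big[p^\Sigma_{c_t}(x_j,Y(x))\ \big|\ \rho_t=\rho(x)\big]. \tag{17}$$

Since $c_t\ge t_0$, we get $k^0_t(x_j,x)/Z\le Cq_t(0,\rho(x))/q_{2t}(0,0)$. By (10), the marginals of $\mathbb M_{ij}$ are at most $C\mathbb Q_i$ and $C\mathbb Q_j$.

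Now (14) and Cauchy–Schwarz show that $e^{J+J'}$ is bounded in $L^2(\mathbb M_{ij})$. Uniform integrability and the second part of (14) give

$$\int e^{J+J'}d\mathbb M_{ij}=e^{-b(t)}\int e^{A(X_t)\cos(\Theta(X_t)-\pi/4)}\,d\mathbb M_{ij}+o(1). \tag{18}$$

**Step 4: averaging the phase.** Draw $\varrho$ from the probability measure $q_t(0,\cdot)^2\mu/q_{2t}(0,0)$. Given $\varrho$, draw independent copies $c,c'$ of the clock $c_t$ conditioned on $\rho_t=\varrho$. By (17), the integral on the right of (18) is

$$\mathbb E\int_\Sigma p^\Sigma_c(x_i,y)\,p^\Sigma_{c'}(x_j,y)\,e^{A(\varrho,y)\cos(L^6\varrho+Ly_1-\pi/4)}\,d\mathrm{vol}_\Sigma(y). \tag{19}$$

Each of $(\varrho,c)$ and $(\varrho,c')$ has the law of $(\rho_t,c_t)$ under the left side of (10). By (12) and (13),

$$\mathbb E|\varrho-z^2|\le C\alpha^{-1/2},\qquad c,c'=\kappa+o_p(1).$$

The sphere $\Sigma$ has fixed dimension and diverging radius. In normal coordinates, its volume density tends locally to one. Its heat kernel based at $x_i$ tends locally uniformly to

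$$p_c(y-e_i)=(4\pi c)^{-n/2}e^{-\|y-e_i\|^2/(4c)}.$$

Scheffé's lemma gives convergence in $L^1$. The kernels and the exponential in (19) are uniformly bounded. At a cost $o(1)$, we may therefore replace the product of kernels and the volume element by $p_\kappa(y-e_i)\,p_\kappa(y-e_j)\,dy$.

For every value of $\varrho$, the function $A(\varrho,\cdot)$ is uniformly Lipschitz and supported in a fixed compact set. Averaging over periods of length $2\pi/L$ in $y_1$ replaces the exponential by $I_0(A(\varrho,y))$, with error $O(1/L)$. Replacing $\varrho$ by $z^2$ then costs at most $C\alpha^{-1/2}\|\partial_\rho A\|_\infty$. From (16) and (18),

$$\frac{k^g_{2t}(x_i,x_j)}Z=e^{-b(t)}\int p_\kappa(y-e_i)\,p_\kappa(y-e_j)\,I_0\big(A(z^2,y)\big)\,dy+O\big(\alpha^{-1/2}\|\partial_\rho A\|_\infty\big)+o(1).$$

The case $\psi=0$ gives $k^0_{2t}(x_1,x_1)/Z=(8\pi\kappa)^{-n/2}+o(1)$. Divide the two expressions and use

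$$(8\pi\kappa)^{n/2}\,p_\kappa(y-e_i)\,p_\kappa(y-e_j)=\varphi_t(y)\,e^{(y_i+y_j)/(2\kappa)} .$$

This proves Proposition 6. ∎
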